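# Oracle Guarantees for Weighted Deep Ensembles from the Variance of a Sample Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted deep ensemble combines $M$ trained networks with simplex weights fitted on validation data. The main theorem of *Weighted Deep Ensemble Under Misspecification* states that this ensemble converges as fast as its best member. We prove it by completing a square and computing the variance of a sample mean. The key observation is that the sampling error of the gradient is affine in the weights, so it only has to be bounded at the $M$ vertices of the simplex. The proof uses no empirical process theory, concentration inequality or leave-one-out refitting. The same starting inequality gives that paper's asymptotic optimality theorem under weaker assumptions. We also determine the scope of the rate theorem. It holds for bounded $M$ whenever the noise has bounded conditional variance. For growing $M$ its printed remainder $\sqrt{\log(M)/n}$ is false, and we prove the remainder $\sqrt{M/n}$, which is sharp for $M=o(\sqrt n)$.

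## 1 Introduction

When every available network may be misspecified, it is natural to train several and let held-out data decide how to mix them. *Weighted Deep Ensemble Under Misspecification*, cited below as WDE, studies this procedure. Its Theorem 1 asserts that if one of $M$ bounded candidates estimates the regression function $f_0$ with $L^2$ error $O_p(S)$, and the noise is sub-Gaussian, then the fitted ensemble satisfies

$$\|f_0-f_{\hat w}\|=O_p\Big(S+\sqrt{\log(M)/n}\Big).\tag{1}$$

Its Theorem 3 adds that, under misspecification, the ratio of the ensemble's risk to the oracle risk tends to one.

The difficulty in (1) is that $\hat w$ depends on the validation sample. A plain uniform bound on the validation loss has order $n^{-1/2}$, which yields only $n^{-1/4}$ in (1). Existing proofs therefore localize an empirical process, or study how the fit changes when an observation is deleted. Can both be avoided? They can, because the fitted residual is a convex combination of $M$ residuals that do not depend on the fit. Our contributions are the following.

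(1) We prove (1) for bounded $M$, the setting of all three corollaries of WDE, as a finite-sample oracle inequality with leading constant one. The entire proof is in Appendices A.1 and A.2.

(2) One more variance computation gives the sharp dependence on $M$. The same basic inequality gives asymptotic optimality at full strength, with $M$ allowed to grow.

(3) We show that (1) cannot be proved under its broadest reading. The printed statement does not restrict $M$, and does not say whether the noise condition is conditional on the features. It fails for growing $M$, and it fails by a logarithmic factor if the noise is only marginally sub-Gaussian. We prove a replacement in each case.

## 2 Related Work

**Convex aggregation.** Given the training data, the procedure is least squares over the convex hull of $M$ fixed functions. Juditsky & Nemirovski (2000) obtained excess risk of order $\sqrt{\log(M)/n}$ by bounding a quadratic form on the simplex by its largest coefficient. That order is too slow for (1), but it suffices for asymptotic optimality, and Appendix A.4 uses their idea. Tsybakov (2003) identified the optimal rate, which is $M/n$ for $M\le\sqrt n$. For bounded responses, least squares attains it (Koltchinskii, 2006; Lecué, 2013). Lecué's proof uses symmetrization, contraction, peeling and Talagrand's inequality, and WDE also argues by localized Rademacher complexity. Lecué & Mendelson (2009) showed that this estimator is suboptimal for competing with the best single candidate, and Example 1 below is an elementary instance of that phenomenon. Peng (2026) treats a fixed-design problem without sample splitting.

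**Stability.** The simplest earlier proof of the fast rate that we know is due to Gonen & Shalev-Shwartz (2018), building on Koren & Levy (2015). For squared loss it is stated with bounded responses. It introduces the leave-one-out minimizers, identifies the expected generalization error with their average stability, and bounds that stability by strong convexity. It then removes the empirical condition number by a sample-dependent change of coordinates. Our proof of Theorem 1 involves one empirical minimizer and no empirical covariance matrix. It also uses less probability, since pairwise independence of the validation observations is enough.

**Gradient and variance bounds.** Controlling a minimizer through the sampling error of the gradient is a familiar idea (Shapiro, 1994; Foster et al., 2018). The latter paper bounds that error by vector Rademacher complexities. The argument closest to ours is Theorem 2.2 of Rigollet & Tsybakov (2007), which treats density aggregation with an orthonormal basis and a variance bound. There the quadratic part of the criterion is known exactly, whereas in random-design regression it is random. Our contribution is the reduction to the vertices, which handles this random part with the same variance bound. We do not claim that the rates are new.

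## 3 Methodology

### 3.1 Problem Setup

Let $Y=f_0(X)+\varepsilon$ with $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E\varepsilon^2<\infty$. We observe $n$ independent copies of $(X,Y)$ and reserve $N$ of them for validation. As in the proofs of WDE, $N$ has the same order as $n$. The other observations are used to train $\hat f_1,\dots,\hat f_M$. Both $M$ and the candidate classes may depend on $n$.

We write $\|\cdot\|$ for the $L^2(P_X)$ norm and $|\cdot|$ for the Euclidean norm. For a function $g$ of $(X,Y)$, $P_Ng$ is its validation average and $Pg$ is its integral against the law of $(X,Y)$.

### 3.2 Weighted Deep Ensemble

**Weight choice criterion.** Let $\mathcal W=\{w\in[0,1]^M:\sum_m w_m=1\}$ and $f_w=\sum_m w_m\hat f_m$. The fitted weight is any measurable choice of

$$\hat w\in\arg\min_{w\in\mathcal W}P_N(Y-f_w)^2 .$$

**Excess risk.** Define

$$R(w)=\|f_0-f_w\|^2,\qquad \Delta=R(\hat w)-\min_{w\in\mathcal W}R(w)\ge0 .$$

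Each candidate corresponds to a vertex of $\mathcal W$, so

$$\|f_0-f_{\hat w}\|\le\min_m\|f_0-\hat f_m\|+\sqrt\Delta .\tag{2}$$

Throughout, $S$ is a rate for which $\min_m\|f_0-\hat f_m\|=O_p(S)$.

### 3.3 Asymptotic Error Bounds

**Condition 1.** *There are constants $C$ and $\sigma$ such that (i) $\|f_0\|_\infty\le C$ and $\|\hat f_m\|_\infty\le C$ for all $m$; (ii) $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$.*

Part (i) is the boundedness assumption of WDE. Part (ii) holds if $\varepsilon$ is sub-Gaussian with parameter $\sigma$ given $X$, and it also allows heavy tails. The candidates may be linearly dependent or nearly so. Set $K=(\sigma+2C)^2$.

**Theorem 1.** *Under Condition 1,*

$$\mathbb E\Delta\le\frac{KM(M-1)}{N}.$$

*In particular, (1) holds whenever $M=O(1)$.*

The proof bounds $\Delta$ by the largest squared length of $M$ centered sample means, and then replaces the maximum by a sum. That last step loses a factor of $M$, which the next theorem recovers. The theorem also covers the marginal reading of the noise assumption.

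**Theorem 2.** *Let $M$ be arbitrary.*

*(i) Under Condition 1, $\mathbb E\Delta\le 6KM/N$, and hence*

$$\|f_0-f_{\hat w}\|=O_p\big(S+\sqrt{M/n}\big).$$

*(ii) If Condition 1(i) holds and the marginal law of $\varepsilon$ is sub-Gaussian, then*

$$\|f_0-f_{\hat w}\|=O_p\big(S+\sqrt{M\log(n)/n}\big).$$

Thus (1) remains valid for growing $M$ if $M=O(nS^2)$. It is valid under either reading of the noise assumption if $M\log n=O(nS^2)$. The latter case includes the MLP, CNN and RNN corollaries of WDE, where $M$ is bounded and $S$ is polynomially slower than $n^{-1/2}$.

### 3.4 Asymptotic Optimality Under Model Misspecification

Let $f_m^*$ minimize the population squared loss over the class from which $\hat f_m$ is chosen, and put $f_w^*=\sum_mw_mf_m^*$. Define

$$\xi_n=\inf_{w\in\mathcal W}\|f_0-f^*_w\|^2,\qquad \phi_n=\sup_{w\in\mathcal W}\|f_w-f_w^*\| .$$

The misspecification condition of WDE is the following.

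**Condition 2.** *(i) $\sqrt{M/n}=o(\xi_n)$; (ii) $\phi_n=o_p(\xi_n)$.*

**Theorem 3.** *If Condition 1(i) and Condition 2 hold and $\mathbb E\varepsilon^4<\infty$, then*

$$\frac{R(\hat w)}{\min_{w\in\mathcal W}R(w)}\to1\quad\text{in probability}.$$

*The same conclusion holds under Condition 1 if $M/n=o(\xi_n)$ and $\phi_n^2=o_p(\xi_n)$.*

The first statement contains Theorem 3 of WDE under either reading of its noise assumption. The second allows a much smaller oracle risk. For bounded $M$, it requires $\xi_n$ to dominate $n^{-1}$ and $\phi_n^2$, in place of $n^{-1/2}$ and $\phi_n$. All proofs are in Appendix A.

## 4 Examples

The first two examples show that the restrictions in Theorem 1 are needed. In both, $f_0=0$ and one candidate is zero, so (1) may be tested with $S=n^{-1/2}$. The calculations are in Appendix B.

**Example 1 (Growing ensembles).** Let $X\in[0,1]$ have independent ternary digits, uniform on $\{0,2\}$, and let $g_j(X)$ be its $j$th digit minus one. Each $g_j$ agrees on the support of $X$ with a bounded continuous piecewise linear function, and hence with a ReLU network. Let $\varepsilon$ be an independent uniform sign. Take the candidates $g_1,\dots,g_{M-1},0$. If $M\to\infty$ and $M=o(\sqrt n)$, then

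$$\Pr\Big\{R(\hat w)\ge\frac{M-1}{40N}\Big\}\to1 .$$

So (1) fails, and Theorem 2(i) is sharp in this range. The step that fails in WDE is the bound $r\sqrt{2\log(M)/n}$ on the localized Rademacher complexity. That bound applies to the convex hull of $M$ functions of norm at most $r$, and the intersection of a convex hull with a ball of radius $r$ need not have this form.

**Example 2 (Marginally sub-Gaussian noise).** Let $X$ be standard normal and $\varepsilon=\eta X$, where $\eta$ is an independent uniform sign. Noise of this form is also used by Han & Wellner (2019). Then $\varepsilon$ is standard normal and $\mathbb E(\varepsilon\mid X)=0$. Take the two candidates $0$ and $\mathbf 1\{X>t\}$, where $\Pr(X>t)=N^{-1/2}$. Then

$$\liminf_{n\to\infty}\Pr\Big\{R(\hat w)\ge\frac{\log N}{5N}\Big\}\ge\frac3{32}.$$

So the logarithm in Theorem 2(ii) cannot be removed, even for $M=2$.

**Example 3 (Classification).** Theorem 2 of WDE claims the analogue of (1) for excess misclassification rate, with weights fitted by cross-entropy. We treat only regression because that analogue is false. Let $X$ be constant, and take

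$$f_0=(0.5,\,0.4,\,0.1),\qquad \hat f_1=(0.4,\,0.3,\,0.3),\qquad \hat f_2=(0.4,\,0.45,\,0.15).$$

The first candidate has excess misclassification rate zero. The ensemble has excess rate $0.1$ with probability tending to one.

## 5 Conclusion

An ensemble of boundedly many networks inherits the rate of its best member because its excess risk is at most the largest squared length of $M$ centered sample means. The same inequality gives the sharp remainder for $M=o(\sqrt n)$, and its first step gives asymptotic optimality. Our bounds hold in expectation and in probability. We do not recover the exponential deviation bounds of Lecué (2013), or the sharper rate given there for $M$ much larger than $\sqrt n$.

## References

Foster, D. J., Sekhari, A., & Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*. arXiv:1810.11059.

Gonen, A., & Shalev-Shwartz, S. (2018). Average stability is invariant to data preconditioning: Implications to exp-concave empirical risk minimization. *JMLR* 18. arXiv:1601.04011.

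Han, Q., & Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47. arXiv:1706.02410.

Juditsky, A., & Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* 28, 681–712.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34, 2593–2656.

Koren, T., & Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. *NeurIPS*.

Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* 19, 2153–2166.

Lecué, G., & Mendelson, S. (2009). Aggregation via empirical risk minimization. *Probab. Theory Related Fields* 145, 591–613.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rigollet, P., & Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* 16. arXiv:math/0605292.

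Shapiro, A. (1994). Quantitative stability in stochastic programming. *Math. Programming* 67, 99–108.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*, 303–313.

WDE. *Weighted Deep Ensemble Under Misspecification.* Manuscript.

## A Proof of Theorems

We condition on the training data, so that the candidates are fixed functions. All moment bounds below are uniform in the training data, so they also hold unconditionally. Fix a minimizer $w^\circ$ of $R$ on $\mathcal W$, and write

$$r_m=Y-\hat f_m(X),\qquad h=f_{\hat w}-f_{w^\circ}.$$

Since $|r_m|\le|\varepsilon|+2C$, Condition 1 gives $\mathbb E(r_m^2\mid X)\le K$.

### A.1 Lemma 1

**Lemma 1.** *For every validation sample,*

$$\Delta\le 2\sum_{m=1}^M\hat w_m\,(P_N-P)(r_mh)-\|h\|^2 .$$

*Proof.* Let $r=Y-f_{\hat w}=\sum_m\hat w_mr_m$. For $t\in[0,1]$, the weight $(1-t)\hat w+tw^\circ$ is feasible and has residual $r+th$. Hence $P_N(r+th)^2$ is smallest at $t=0$, which gives $P_N(rh)\ge0$. Since $P(Y-f_w)^2=R(w)+\mathbb E\varepsilon^2$ for every $w$,

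$$\Delta=Pr^2-P(r+h)^2=-2P(rh)-\|h\|^2\le2(P_N-P)(rh)-\|h\|^2.\qquad\square$$

### A.2 Proof of Theorem 1

Let $\Phi=(e_1,\dots,e_D)^\top$ be an orthonormal basis of the span of the differences $\hat f_m-\hat f_1$ in $L^2(P_X)$, so that $D\le M-1$. Then $h=a^\top\Phi$ for a random vector $a$ with $|a|=\|h\|$. Put $Z_m=(P_N-P)(r_m\Phi)$. By Lemma 1 and $2a^\top z-|a|^2\le|z|^2$, almost surely

$$\Delta\le\sum_m\hat w_m\big(2a^\top Z_m-|a|^2\big)\le\max_m|Z_m|^2.\tag{3}$$

Each $Z_m$ is the centered sample mean of a fixed function. Therefore

$$\mathbb E\Delta\le\sum_m\mathbb E|Z_m|^2\le\sum_m\frac{P(r_m^2|\Phi|^2)}{N}\le\frac{KMD}{N}\le\frac{KM(M-1)}{N}.$$

For bounded $M$, the quantity $M(M-1)$ is at most a constant times $\log M$. Markov's inequality and (2) now give (1). $\square$

### A.3 Proof of Theorem 2

**Part (i).** Let $V_{mi}=(r_m\Phi)(X_i,Y_i)-P(r_m\Phi)$ for $i=1,\dots,N$. Separating diagonal and off-diagonal terms gives

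$$N^2|Z_m|^2=\sum_i|V_{mi}|^2+U_m,\qquad U_m=2\sum_{i<j}V_{mi}^\top V_{mj}.$$

The diagonal terms have a bound that does not depend on $m$. Indeed, $G=(|\varepsilon|+2C)|\Phi|$ satisfies $PG^2\le KD$ and $|V_{mi}|\le G(X_i,Y_i)+PG$. Hence $\mathbb E\max_m|V_{mi}|^2\le4KD$.

For the off-diagonal terms, let $\Sigma_m$ be the covariance matrix of $V_{m1}$. Its eigenvalues are at most $K$, because

$$u^\top\Sigma_mu\le P\{r_m^2(u^\top\Phi)^2\}\le K|u|^2 .$$

The summands of $U_m$ are centered and uncorrelated, since in any two distinct pairs some index occurs only once. Thus

$$\mathbb EU_m^2=4\binom N2\operatorname{tr}(\Sigma_m^2)\le2N^2K^2D .$$

Using (3), the bound $\max_mU_m\le(\sum_mU_m^2)^{1/2}$ and Jensen's inequality, we obtain

$$\mathbb E\Delta\le\mathbb E\max_m|Z_m|^2\le\frac{4KD+K\sqrt{2MD}}{N}\le\frac{6KM}{N}.\tag{4}$$

The rate follows from (2) and Markov's inequality.

**Part (ii).** Choose $c>0$ with $\mathbb E\exp(\varepsilon^2/c)\le2$, and let $s(X)=\mathbb E(\varepsilon^2\mid X)$. Jensen's and Markov's inequalities give $\Pr\{s(X)>2c\log N\}\le2N^{-2}$. The modified noise

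$$\varepsilon'=\varepsilon\,\mathbf 1\{s(X)\le2c\log N\}$$

has conditional mean zero and conditional variance at most $2c\log N$.

Replacing $\varepsilon$ by $\varepsilon'$ in the validation sample does not change $R$. With probability at least $1-2/N$, it changes no validation response. On that event $\hat w$ also minimizes the modified criterion, so (3) holds with the modified vectors $Z_m$. Their bound in (4) gives $\Delta=O_p(M\log(N)/N)$, and (2) completes the proof. $\square$

### A.4 Proof of Theorem 3

In Lemma 1, drop $-\|h\|^2$ and expand $h=\sum_k\hat w_k(\hat f_k-f_{w^\circ})$. This gives

$$\Delta\le2\max_{m,k}|T_{mk}|,\qquad T_{mk}=(P_N-P)\{r_m(\hat f_k-f_{w^\circ})\}.$$

The mean of $N$ independent copies of a centered variable $\zeta$ has fourth moment

$$\frac{N\,\mathbb E\zeta^4+3N(N-1)(\mathbb E\zeta^2)^2}{N^4}\le\frac{3\,\mathbb E\zeta^4}{N^2}.$$

The functions defining $T_{mk}$ are all bounded in absolute value by $2C(|\varepsilon|+2C)$, which has a finite fourth moment. Hence

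$$\mathbb E\Delta^4\le16\sum_{m,k}\mathbb ET_{mk}^4=O(M^2/N^2).$$

By Condition 2(i), $\Delta=O_p(\sqrt{M/n})=o_p(\xi_n)$.

Next, $\|f_0-f_m^*\|\le\|f_0-\hat f_m\|\le2C$, so $\xi_n\le4C^2$. Condition 2(ii) therefore implies $\phi_n^2=o_p(\xi_n)$. The triangle inequality gives $\min_w\sqrt{R(w)}\ge\sqrt{\xi_n}-\phi_n$. Thus, with probability tending to one, $\min_wR(w)\ge\xi_n/4$ and

$$0\le\frac{R(\hat w)}{\min_wR(w)}-1\le\frac{4\Delta}{\xi_n}=o_p(1).$$

For the second statement, Theorem 2(i) gives $\Delta=O_p(M/n)=o_p(\xi_n)$, and $\phi_n^2=o_p(\xi_n)$ is assumed. The last display applies unchanged. $\square$

## B Verification of the Examples

### B.1 Example 1

Let $k=M-1$ and $g=(g_1,\dots,g_k)^\top$, and let $u$ denote the first $k$ weights. The constraints are $u\ge0$ and $\sum_ju_j\le1$, and the risk is $|u|^2$. The validation loss is $1+Q(u)$, where

$$Q(u)=u^\top\Gamma u-2b^\top u,\qquad \Gamma=P_N(gg^\top),\qquad b=P_N(\varepsilon g).$$

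We have $\mathbb E\|\Gamma-I\|_F^2\le k^2/N\to0$ and $\mathbb E\sum_j|b_j|\le k/\sqrt N\to0$. So, with probability tending to one, $\Gamma\preceq\frac32I$ and the coordinatewise positive part $b_+$ is feasible. On this event the minimizer $\hat u$ satisfies

$$-2|b_+||\hat u|\le Q(\hat u)\le Q(b_+)\le-\tfrac12|b_+|^2 ,$$

and hence $R(\hat w)\ge|b_+|^2/16$.

The products $\varepsilon_ig_j(X_i)$ are independent uniform signs. The variables $N(b_j)_+^2$ are therefore independent, with mean $1/2$ and second moment at most $3$. Chebyshev's inequality gives $N|b_+|^2/k\to1/2$ in probability, which proves the claim. $\square$

### B.2 Example 2

Let $L$ be the number of validation points with $X_i>t$, and put $A=\sum_{i:X_i>t}\eta_iX_i$. Then $L/\sqrt N\to1$ in probability, and $t^2/\log N\to1$. When $L>0$, the fitted weight $\hat u$ of the nonzero candidate is $A/L$ clipped to $[0,1]$, and $R(\hat w)=\hat u^2/\sqrt N$.

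Given the features, $A$ is symmetric, with variance $v\ge Lt^2$ and fourth moment at most $3v^2$. By the Cauchy–Schwarz inequality, conditionally on the features,

$$\tfrac34v\le\mathbb E\big[A^2\mathbf 1\{A^2\ge v/4\}\big]\le\sqrt3\,v\,\Pr(A^2\ge v/4)^{1/2}.$$

By symmetry, $A\ge\sqrt v/2$ with conditional probability at least $3/32$. On that event

$$R(\hat w)\ge\frac1{\sqrt N}\min\Big\{1,\frac{t^2}{4L}\Big\}=(1+o_p(1))\frac{\log N}{4N}.\qquad\square$$

### B.3 Example 3

Let $\hat p_c$ be the validation frequency of class $c$. The cross-entropy of $u\hat f_1+(1-u)\hat f_2$ is convex in $u$. Its derivative at $u=0$ is

$$1-\sum_c\hat p_c\,\frac{\hat f_{1,c}}{\hat f_{2,c}}\;\longrightarrow\;1-\Big(\frac12+\frac4{15}+\frac15\Big)=\frac1{30}$$

in probability. So, with probability tending to one, the ensemble equals $\hat f_2$. It then predicts class 2, and its excess misclassification rate is $0.5-0.4=0.1$. $\square$
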